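# Almost Everywhere Convergence of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decision functions of a support vector machine (SVM) are known to approach the risk minimizers outside exceptional sets of vanishing measure. We ask whether a fixed test point eventually leaves these sets. For the three standard loss functions, every smooth universal kernel and every power law for the regularization parameter $\lambda$, the answer is no: already on an interval there is a distribution under which almost every point is misclassified infinitely often. For the Gaussian and related kernels we then determine how abruptly $\lambda$ must drop to prevent this. If $1/\lambda$ may jump from $t$ to $F(t)\ge t^{\log t}$, then almost everywhere convergence for all distributions is attainable exactly when some iterate of $F$ dominates the exponential function.

**Keywords:** Support vector machines, Pointwise consistency, Regularization, Flat limit, Orthogonal series

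## 1. Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $(x_1,y_1),(x_2,y_2),\dots$ be drawn independently from a distribution $P$ on $X\times Y$. Given a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, a convex loss $L$ and numbers $\lambda_n\downarrow0$, the SVM without offset computes

$$f_n:=\arg\min_{f\in H}\ \lambda_n\|f\|^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)) \tag{1}$$

and predicts $\operatorname{sign}f_n(x)$ at $x$. We call the hinge loss $(1-yt)_+$, the squared hinge loss $(1-yt)_+^2$ and the least squares loss $(1-yt)^2$ the *standard losses*.

In order to count support vectors, Steinwart (2003, Theorem 22 and Proposition 35) described the limit of $f_n$. For a universal kernel and slowly decreasing $\lambda_n$, there are nonrandom "bad sets" $E_n(\varepsilon)$ with $P_X(E_n(\varepsilon))\to0$ outside which $f_n$ is, with high probability, within $\varepsilon$ of a pointwise risk minimizer. This controls the size of the bad sets but not their movement. A user who keeps asking about the same point while the training set grows needs to know more: *does almost every point leave the bad sets for good?*

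For local averaging rules the answer is yes. Nearest neighbour and kernel smoothing estimates are consistent at almost every point under every distribution on $\mathbb R^d\times Y$ (Devroye, 1981; Greblicki et al., 1984). For SVMs, the published distribution-free results known to us give convergence of the risk (Steinwart, 2005), convergence in measure (Steinwart, 2003; Steinwart and Christmann, 2008, Corollary 3.62), or convergence in $L_p$ (Köhler, 2023). Pointwise consistency of noise-free kernel interpolation is discussed by Vazquez and Bect (2009).

Our first main result (Theorem 3) shows that SVMs behave differently from local averages. Informally:

*For a standard loss, a smooth universal kernel and any of the usual sequences $(\lambda_n)$, there is a distribution with constant label noise under which the SVM contradicts the Bayes rule infinitely often at almost every point.*

Letting $\lambda_n$ tend to zero slowly does not help, and neither does shrinking the kernel width at a polynomial rate. What matters is which values $\lambda_n$ visits. Our second main result (Theorem 4 and Corollary 5) locates the threshold:

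*For the Gaussian kernel, convergence almost everywhere can be ensured for all distributions if and only if $1/\lambda_n$ is allowed to get from $t$ to $e^t$ in a bounded number of jumps.*

For example, jumps from $t$ to $\exp((\log t)^{100})$ are too small, whereas half-exponential jumps suffice. Smoothness is essential here: for the Laplace kernel on an interval no jumps are needed (Proposition 6).

Section 2 introduces the notions, explains the ideas and their sources, and states the results. Section 3 contains the proofs. Subsections 3.1 to 3.5 provide the auxiliary results, which are combined in Subsection 3.6.

## 2. Following the Prediction at a Fixed Point

### 2.1 Losses, Kernels, and Regularization Sequences

We use the notation of Steinwart (2003). A loss is a continuous function $L:Y\times\overline{\mathbb R}\to[0,\infty]$ that is finite on $Y\times\mathbb R$. With $0\cdot\infty:=0$, put

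$$C(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t),\qquad F_L^*(\alpha):=\arg\min_{t\in\overline{\mathbb R}}C(\alpha,t).$$

The loss is *admissible* if, for $\alpha\ne1/2$, all elements of $F_L^*(\alpha)$ have the sign of $2\alpha-1$. For convex losses $F_L^*(\alpha)$ is an interval.

The risk is $\mathcal R_{L,P}(f):=\int C(P(1|x),f(x))\,dP_X$. Its infimum $\mathcal R_{L,P}$ over measurable $f$ is the integral of the pointwise minimum. We write $f_{P,\lambda}$ for the minimizer over $H$ of

$$\mathcal R^{reg}_{L,P,\lambda}(f):=\lambda\|f\|^2+\mathcal R_{L,P}(f).$$

Kernels are continuous, $\Phi(x):=k(x,\cdot)$, and $K:=\sup\|\Phi(x)\|$. A kernel is *universal* if $H$ is dense in the continuous functions on $X$. In this case the vectors $\Phi(x)$ are linearly independent (Steinwart, 2003, Lemma 1), and by Steinwart (2005)

$$\mathcal R^{reg}_{L,P,\lambda}(f_{P,\lambda})\to\mathcal R_{L,P}\qquad(\lambda\to0). \tag{2}$$

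A *regularization sequence* is a nonincreasing positive null sequence. Let $|L_\lambda|_1$ be the Lipschitz constant of $L$ on $\{t:\lambda t^2\le K^2(L(1,0)+L(-1,0))\}$. For convex $L$, Proposition 33 of Steinwart (2003) gives

$$\Pr\big(\|f_n-f_{P,\lambda_n}\|\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2\lambda_n^2n}{8K^2|L_{\lambda_n}|_1^2+4\varepsilon\lambda_nK|L_{\lambda_n}|_1}\Big).$$

Hence $\|f_n-f_{P,\lambda_n}\|_\infty\to0$ almost surely whenever

$$\frac{n\lambda_n^2}{|L_{\lambda_n}|_1^2\log n}\to\infty. \tag{3}$$

For the hinge loss (3) reads $n\lambda_n^2/\log n\to\infty$. For the other standard losses it reads $n\lambda_n^3/\log n\to\infty$.

For the counterexamples we fix $\tau\in(0,1)$, with $\tau\le1/3$ in the case of the squared hinge loss, and put $p:=(1+\tau)/2$.

**Definition 1** *The SVM is* universally pointwise consistent *if for every $P$ there is a set of full $P_X$-measure such that, almost surely, for all $x$ in this set every accumulation point of $(f_n(x))$ in $\overline{\mathbb R}$ lies in $F_L^*(P(1|x))$.*

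*The SVM* fails almost everywhere *if there are a distribution $P$ with atomless marginal and a measurable $y^*:X\to Y$ with $P(y^*(x)|x)=p$ such that the following holds. For $P_X$-almost every $x$ there are nonrandom $n_1<n_2<\cdots$ such that, almost surely, $y^*(x)f_{n_i}(x)<-\tau/2$ for all large $i$.*

In the second case the probability of contradicting the Bayes rule at $x$ has upper limit one. Thus even consistency in probability fails at almost every point.

**Definition 2** *A kernel is* smooth along an arc *if there is a continuous injection $\iota$ from an open interval containing $[0,1]$ into $X$ such that $k(\iota(\cdot),\iota(\cdot))$ is infinitely differentiable.*

*It is* exponentially smooth *if $X\subset\mathbb R^d$ contains a line segment and $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}\varrho(\omega)\,d\omega$, where $\varrho$ is even and, for some $c_1,c_2>0$ and $\beta\ge1$,*

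$$c_1\exp(-|\omega|^\beta)\le\varrho(\omega)\le c_2\exp(-|\omega|^{1/\beta}). \tag{4}$$

The distinct values $t_1<t_2<\cdots$ of $1/\lambda_n$ are called the *levels* of the regularization sequence. Two levels $u<u'$ are *separated* if $\log u'\ge(\log u)^2$. For $t\ge3$ let $N(t)$ be the number of levels in $[t,e^t]$, and let $N_{\rm sep}(t)$ be the largest number of pairwise separated levels in this interval.

### 2.2 Towards the Proofs: Envelopes, Flat Limits and Victims

The positive results rest on the identity

$$\mathcal R_{L,P}(f\vee g)+\mathcal R_{L,P}(f\wedge g)=\mathcal R_{L,P}(f)+\mathcal R_{L,P}(g), \tag{5}$$

where $\vee$ and $\wedge$ denote the pointwise maximum and minimum. Such exchanges are familiar from optimization on lattices (Topkis, 1978), and almost everywhere convergence of best approximations from increasing lattices is classical (Andô and Amemiya, 1965; Brunk, 1965). A smooth RKHS is not a lattice, but it imitates one after a delay:

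*The minimum of solutions up to level $t$ can be approximated at a price that is negligible at level $\exp(e^t)$. If boundedly many levels lie in between, the errors telescope.*

The outcome resembles the theorem of Marcinkiewicz and Menshov that every orthonormal system has a fixed subsequence of partial sums along which all $L_2$ expansions converge almost everywhere (see Kashin and Saakyan, 1989).

The negative results start from the flat limit: on a very small cluster, a smooth kernel method performs polynomial regression (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). The degree increases as $\lambda$ decreases. We show:

*There are finite configurations on the line in which reversing the Bayes label on an arbitrarily small fraction of the mass causes a fixed fraction of the mass to be misclassified, each point at some degree.*

We call these points victims. For the hinge loss, each new degree lets the fit replace its victim by a slightly lighter one. For the quadratic losses we build a divergence example in the spirit of Menshov's from limits of orthogonal polynomials. It is an instance of the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970).

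In the flat limit, consecutive degrees correspond to polynomially related levels, and a sequence with large jumps skips them. To reach the threshold we add very light grids to the distribution:

*At a given level the SVM can vanish on the coarser grids, but not on the next one. The weight of that grid, rather than the RKHS norm, then determines the degree.*

### 2.3 Results and Examples

**Theorem 3** *Let $L$ be a standard loss and let $k$ be universal and smooth along an arc. If the regularization sequence satisfies $\log\lambda_{n+1}/\log\lambda_n\to1$, then the SVM fails almost everywhere.*

Condition (3) is not assumed in Theorem 3. The next theorem also covers sequences with large jumps.

**Theorem 4** *Let $L$ be a standard loss, let $k$ be exponentially smooth, and let the regularization sequence satisfy (3).*

*i) If $N(t)$ is bounded, the SVM is universally pointwise consistent.*

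*ii) If $N_{\rm sep}(t)$ is unbounded, the SVM fails almost everywhere.*

For sequences whose levels are separated this is a complete dichotomy. It also determines the necessary size of the jumps. We write $F^{\circ m}$ for the $m$-th iterate of $F$.

**Corollary 5** *Let $L$ and $k$ be as in Theorem 4. Let $F:(0,\infty)\to(0,\infty)$ be increasing, with $F(t)\ge t^{\log t}$ for large $t$. Then the following are equivalent:*

*i) The SVM is universally pointwise consistent for some regularization sequence that satisfies (3) and $1/\lambda_{n+1}\le F(1/\lambda_n)$ for all large $n$.*

*ii) There is an $m$ such that $F^{\circ m}(t)\ge e^t$ for all large $t$.*

*If ii) is false, the SVM fails almost everywhere for every such sequence.*

Without smoothness the situation can be entirely different.

**Proposition 6** *Let $X=[0,1]$, let $k(x,x')=e^{-\sigma|x-x'|}$, and let $L$ be convex and admissible. Then the SVM is universally pointwise consistent for every regularization sequence satisfying (3).*

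**Example 1** The Gaussian kernel $\exp(-\sigma^2|x-x'|^2)$ and the inverse multiquadrics $(1+|x-x'|^2)^{-a}$, $a>d/2$, are exponentially smooth on $[0,1]^d$. With a standard loss they fail almost everywhere for $\lambda_n=n^{-b}$, for every $b>0$, and for $\lambda_n=1/\log(n+1)$. This includes the choice $\lambda_n\asymp1/n$ of a fixed cost parameter. For the hinge and least squares losses the noise rate $1-p$ can be arbitrarily small.

**Example 2** Condition ii) of Corollary 5 fails for $\exp((\log t)^{100})$ and for $\exp\exp((\log\log t)^2)$. It holds for $\exp(t^{1/100})$, and for functions with $F\circ F=\exp$.

**Example 3** With a standard loss, the Gaussian SVM on $[0,1]^d$ with varying width $\sigma_n=n^a$ and $\lambda_n=n^{-b}$ fails almost everywhere for all $a,b>0$. This is proved in Subsection 3.6.

**Remark 7** Under the distributions constructed here, any bad sets $E_n(\varepsilon)$ as in the introduction, with $\varepsilon\le\tau$, satisfy $P_X(\limsup_nE_n(\varepsilon))=1$. Indeed, $f_{n_i}(x)$ is farther than $\tau$ from the risk minimizer with probability tending to one, which forces $x\in E_{n_i}(\varepsilon)$ for large $i$.

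**Remark 8** The marginals in our counterexamples live on Cantor sets, and we make no claim of failure for marginals with a density. Theorem 4 also leaves open the irregular sequences for which $N$ is unbounded while $N_{\rm sep}$ is bounded.

## 3. Proofs

We identify the arc of Definition 2 with its parameter interval. For exponentially smooth kernels the arc is an affinely parametrized segment. We write $\Pi_j$ for the real univariate polynomials of degree at most $j$.

Standard losses satisfy $C(\alpha,0)=1$ and $C(1-\alpha,t)=C(\alpha,-t)$. With $r=1$ for the hinge loss and $r=2$ otherwise, they also satisfy

$$(1-p)(1+|t|)^r\le C(p,t)\le(1+|t|)^r. \tag{6}$$

### 3.1 Some Facts on Smooth Kernels

If $k$ is smooth along an arc, then $\Phi$ is infinitely differentiable there (Steinwart and Christmann, 2008, Section 4.3). Thus $f^{(j)}(x)=\langle f,\Phi^{(j)}(x)\rangle$, and $\sup_{[0,1]}|f^{(j)}|=O(\|f\|)$ for each $j$.

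**Lemma 9** *Let $k$ be universal and smooth along an arc. Given $J$ and finitely many disjoint open intervals $I_i\subset(0,1)$, there are rational $a_i\in I_i$ with the following property. Arbitrary values of $f^{(j)}(a_i)$, $0\le j\le J$, are attained by some $f\in H$ whose norm is at most a constant times their largest modulus.*

**Proof** It suffices to make the vectors $\Phi^{(j)}(a_i)$ linearly independent. This is an open condition, so rationality can be arranged afterwards.

We choose the points successively. Let $\tilde\Phi$ be the projection of $\Phi$ onto the orthogonal complement of the vectors already chosen. If no point of the next interval is suitable, there is a least $j\le J$ such that $\tilde\Phi,\dots,\tilde\Phi^{(j)}$ are dependent throughout that interval. On a subinterval the derivatives of order below $j$ are independent. There $\tilde\Phi$ solves a homogeneous linear differential equation of order $j$ with continuous scalar coefficients, so it stays in the span of its initial data. Hence $\Phi$ maps the subinterval into a finite-dimensional space, which contradicts universality. ∎

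Now let $k$ be exponentially smooth. Then $H$ consists of the restrictions to $X$ of the real functions $f=\int e^{i\langle\omega,\cdot\rangle}\hat f(\omega)\,d\omega$ with $\int|\hat f|^2/\varrho<\infty$, and $\|f\|^2$ is the least such integral (Wendland, 2005, Chapter 10). Fix a real function $\gamma$, positive on a ball containing $X$, such that $\hat\gamma$ is smooth and supported in the unit ball. Let $\mathcal K_t$ be the set of $t$-Lipschitz functions $X\to[-t,t]$.

**Lemma 10** *Let $k$ be exponentially smooth.*

*i) Let $q$ be a polynomial on $\mathbb R^d$ of fixed degree with coefficients bounded by $A$. Let $\psi=\sum c_\omega e^{i\langle\omega,\cdot\rangle}$ be a real finite sum with frequencies $|\omega|\le m$. Then $\|\gamma q\psi\|=O\big(Ae^{(m+1)^\beta}\sum|c_\omega|\big)$.*

*ii) For large $t$ and every $h\in\mathcal K_t$ there is a $g\in H$ with $\|g-h\|_\infty\le t^{-3}$ and $\|g\|\le\exp(O(t^{4\beta}))$. In particular, $k$ is universal.*

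*iii) Fix $J$. If $\ell$ is large and $\|f\|\le2e^{\ell/2}$, there is a polynomial $q$ of degree at most $\ell^{2\beta}$ with $\sup_{[0,1]}|(f-q)^{(j)}|\le1$ for all $j\le J+1$.*

**Proof** *i)* The Fourier transform of $\gamma q\psi$ is a combination of translates of $\widehat{\gamma q}$. It is supported in $|\omega|\le m+1$, where we use the lower bound in (4).

*ii)* Extend $h/\gamma$ to a periodic function, with a fixed period, whose supremum and Lipschitz constant are $O(t)$. By Jackson's theorem it is within $O(t/m)$ of a trigonometric polynomial $\psi$ with frequencies at most $m$. Take $m$ to be a large multiple of $t^4$. Then $\sum|c_\omega|=t^{O(1)}$, and *i)* applies to $g:=\gamma\psi$.

*iii)* Split the Fourier integral of $f$ at $|\omega|=(4\ell)^\beta$. By Cauchy–Schwarz and (4), the high frequency part and its first $J+1$ derivatives are $O(e^{\ell/2}e^{-\ell})$. The low frequency part is an entire function of the segment parameter $z$, bounded by $\exp(O(\ell^\beta))$ on $|z|\le4$. Its Taylor polynomial of degree $\lfloor\ell^{2\beta}\rfloor$ therefore approximates it on $|z|\le2$ with error at most $\exp(O(\ell^\beta))2^{-\ell^{2\beta}}=o(1)$. Cauchy's estimates give the same for the derivatives on $[0,1]$. ∎

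### 3.2 Envelopes

**Lemma 11** *Let $L$ be convex and let $h_1,h_2,\dots$ be measurable real functions such that*

$$\lim_{i\to\infty}\sup_{j\ge i}\mathcal R_{L,P}(h_i\vee\dots\vee h_j)=\mathcal R_{L,P},$$

*and such that the same holds for $\wedge$. Then for almost every $x$ all accumulation points of $(h_j(x))$ lie in $F_L^*(P(1|x))$.*

**Proof** The function $C(\alpha,\cdot)$ is nonnegative and continuous on $\overline{\mathbb R}$. Fatou's lemma, applied first in $j$ and then in $i$, gives $\mathcal R_{L,P}(\limsup h_j)\le\mathcal R_{L,P}<\infty$. Hence $\limsup h_j(x)\in F_L^*(P(1|x))$ almost everywhere. The same holds for the lower limit, and $F_L^*(P(1|x))$ is an interval. ∎

### 3.3 Limits of Polynomial Spaces

Let $B$ be a finite set. Linearly independent functions $\phi_0,\dots,\phi_M$ on $B$ form a *polynomial system* if for every $\varepsilon>0$ there are an injection $z:B\to\mathbb R$, a nowhere vanishing $c:B\to\mathbb R$ and polynomials $q_\kappa\in\Pi_\kappa$ with

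$$|c(s)q_\kappa(z(s))-\phi_\kappa(s)|<\varepsilon\qquad\text{for all }s,\kappa. \tag{7}$$

Given $z$, write $w(t):=\prod_{s\in B}(t-z(s))$. For every real $v$ we have

$$h^{-1}w\Big(z(s)+\frac{hv}{w'(z(s))}\Big)\to v\qquad(h\to0). \tag{8}$$

**Lemma 12** *The following are polynomial systems.*

*i) On $B=\{0,\dots,m\}$, the functions $e_0+e_1,\dots,e_0+e_m$, where $e_s$ is the indicator of $s$.*

*ii) On $B=\{0,1\}^m$, the orthonormal functions $\phi_\kappa(s):=\prod_iu_{\kappa_i}(s_i)$, with $\kappa\in\{0,1\}^m$ in lexicographic order. Here $0<\theta<\pi/2$, and $u_0:=(\cos\theta,\sin\theta)$ and $u_1:=(-\sin\theta,\cos\theta)$ are viewed as functions on $\{0,1\}$.*

**Proof** *i)* Put $z(0):=0$ and $c(0):=1$. For $1\le j\le m$ put

$$z(j):=h^{-j},\qquad q_{j-1}(t):=\prod_{1\le i<j}\Big(1-\frac t{z(i)}\Big),\qquad c(j):=\frac1{q_{j-1}(z(j))}.$$

Then $c\,q_{j-1}(z)$ equals one at $0$ and at $j$, and vanishes at $1,\dots,j-1$. At $s>j$ it equals $\prod_{j\le i<s}(1-h^{i-s})^{-1}$, which tends to zero as $h\to0$.

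*ii)* We use induction on $m$, starting from a one-point set. Given data $z,c,q_\kappa$ for $B$, define on $\{0,1\}\times B$

$$\tilde z(i,s):=z(s)+\frac{h\,u_1(i)}{u_0(i)\,w'(z(s))},\qquad\tilde c(i,s):=u_0(i)c(s).$$

The map $\tilde z$ is injective for small $h>0$. Keep the polynomials $q_\kappa$, $\kappa<|B|$, and add $q_{|B|+\kappa}:=wq_\kappa/h$. As $h\to0$, the function $\tilde c\,q_\kappa(\tilde z)$ tends to $u_0\otimes c\,q_\kappa(z)$. By (8), the function $\tilde c\,q_{|B|+\kappa}(\tilde z)$ tends to $u_1\otimes c\,q_\kappa(z)$. ∎

The next lemma removes the multiplier $c$ by splitting every point of $B$ once more.

**Lemma 13** *Let $(\phi_\kappa)$ be a polynomial system on $B$. Let $U$ be a finite set partitioned into fibres $U_s$, $s\in B$, and let $\xi:U\to\mathbb R$ be nonconstant on every fibre. Regarding functions on $B$ as functions on $U$, put*

$$W_\kappa:=\{a+\xi b:\ a\in\mathbb R^B,\ b\in\operatorname{span}(\phi_0,\dots,\phi_\kappa)\}.$$

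*Then there are injections $z_i:U\to[-1,1]$ such that, for every $\kappa$, the spaces $\Pi_{|B|+\kappa}\circ z_i$ have bases converging to a basis of $W_\kappa$.*

**Proof** Take data as in (7) and an injective $\xi'$ within $\varepsilon$ of $\xi$. For $u\in U_s$ put

$$\tilde z(u):=z(s)+\frac{h\,\xi'(u)c(s)}{w'(z(s))}.$$

This is injective for small $h>0$. As $h\to0$, the Lagrange polynomials for the nodes $z(s)$, composed with $\tilde z$, tend to the indicators of the fibres. By (8), $(wq_\kappa/h)\circ\tilde z$ tends to $\xi'c\,q_\kappa(z)$.

Choosing first $\varepsilon$ and then $h$ small, we obtain $|B|+\kappa+1$ elements of $\Pi_{|B|+\kappa}\circ\tilde z$ that are arbitrarily close to a basis of $W_\kappa$. They are then independent, and they span $\Pi_{|B|+\kappa}\circ\tilde z$ by a dimension count. Rescaling $\tilde z$ into $[-1,1]$ does not change these spaces. ∎

### 3.4 Patterns with Many Victims

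A *pattern* consists of a finite set $U$, a probability $\nu$ on $U$ with $0<\nu(u)\le1/2$ for all $u$, a subset $Z\subset U$, and an injection $z:U\to[-1,1]$. Its risk is

$$\Psi(v):=\sum_{u\notin Z}\nu(u)C(p,v(u))+\sum_{u\in Z}\nu(u)C(1-p,v(u)),\qquad v\in\mathbb R^U.$$

By (6), $\Psi$ is coercive. A point $u\notin Z$ is a *victim at degree $j$*, where $1\le j\le|U|$, if every minimizer $v$ of $\Psi$ over $\Pi_j\circ z$ satisfies $v(u)<-\tau/2$.

**Proposition 14** *Let $L$ be a standard loss. There is a $c_0>0$ such that for every $\varepsilon>0$ there is a pattern with $\nu(Z)\le\varepsilon$ whose victims have total mass at least $c_0$.*

**Proof** We work with the spaces $W_\kappa$ of Lemma 13. Suppose that $\Psi$ has a unique minimizer on $W_\kappa$. The minimizers on the approximating polynomial spaces are bounded and accumulate only in $W_\kappa$, and every element of $W_\kappa$ is a limit of their competitors. They therefore converge to the minimizer on $W_\kappa$. It thus suffices to exhibit points outside $Z$ at which such a unique minimizer is at most $-\tau$. The weights below are to be normalized to total mass one.

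*The hinge loss.* Take the system of Lemma 12 *i)*. Let $U:=B\times\{0,1\}$, $\xi(s,i):=i$ and $Z:=\{(0,1)\}$. Give $(s,0)$ the weight $A:=3/\min\{\tau,1-p\}$ and $(s,1)$ the weight $2-s/m$.

The function $e(t):=C(p,1-t)-C(p,1)$ is 1-Lipschitz and satisfies $Ae(t)\ge3|t|$. Moreover $e(t)\ge\tau t_+$, with equality on $[0,2]$.

Write the elements of $W_{j-1}$ as $v=1-a-\xi b$, where $b(0)=b(1)+\dots+b(j)$ and $b(s)=0$ for $s>j$. Replacing $a(s)$ by zero saves at least $3|a(s)|$ at $(s,0)$ and costs at most $2|a(s)|$ at $(s,1)$. Hence minimizers have $a=0$.

Put $b_0:=2-b(0)$ and $b_s:=b(s)$ for $1\le s\le j$. These numbers sum to 2. Up to an additive constant, the unnormalized risk is

$$\sum_{s=0}^j\Big(2-\frac sm\Big)e(b_s)\ \ge\ \tau\sum_{s=0}^j\Big(2-\frac sm\Big)(b_s)_+\ \ge\ 2\tau\Big(2-\frac jm\Big).$$

Equality holds exactly when $b_j=2$ and all other $b_s$ vanish. The minimizer is therefore unique, and $v(j,1)=-1$. So all of $(1,1),\dots,(m,1)$ become victims. Their mass is at least $1/(2A+4)$, while $\nu(Z)\le2/m$.

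*The least squares loss.* Take the system of Lemma 12 *ii)* with $m\ge3$ and $\sin^2\theta=1/m$. Norms refer to the counting measure on $B$. Put

$$g:=2^{-m/2}\sum_\kappa\phi_\kappa,\qquad g_\kappa:=2^{-m/2}\sum_{\kappa'\le\kappa}\phi_{\kappa'},\qquad g^*:=\max_\kappa|g_\kappa|,\qquad G:=g^*\vee4g.$$

Then $\|g\|_2=1$, and $g>0$ because $u_0+u_1>0$. By Cauchy–Schwarz and $G(s)\ge g_s(s)$,

$$\|G\|_2\ \ge\ 2^{-m}\sum_s\sum_{\kappa\le s}\phi_\kappa(s)\ =\ \cos^m\theta+\frac m2\sin\theta\cos^{m-1}\theta\ \ge\ \frac{\sqrt m}4. \tag{9}$$

To see the equality, sort the pairs $\kappa<s$ by the first coordinate in which they differ. That coordinate contributes $u_0(1)=\sin\theta$. Each earlier coordinate contributes $u_0(0)+u_1(1)=2\cos\theta$, and each later one contributes $\sum_{i,i'}u_i(i')=2\cos\theta$. The pairs $\kappa=s$ contribute $(2\cos\theta)^m$ in total. The last inequality in (9) uses $(1-1/m)^{m-1}\ge1/e$.

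Let the fibre over $s$ consist of three points, with $g$ and $G$ evaluated at $s$:

| point | $\xi$ | weight | in $Z$ |
|---|---|---|---|
| first | $-1/G$ | $G^2$ | no |
| second | $1/G$ | $G^2-2gG$ | no |
| third | $1/G$ | $2gG$ | yes |

The minimizer of $\Psi$ on $W_\kappa$ is the orthogonal projection of $\tau(1-2\cdot1_Z)$ in $L_2(\nu)$. On each fibre, the weighted sums of $1$, $\xi$, $\xi^2$, $1_Z$ and $\xi1_Z$ are $2G^2$, $0$, $2$, $2gG$ and $2g$. The projection of $1_Z$ is therefore $g/G+\xi g_\kappa$, and the minimizer is

$$v_\kappa=\tau\,(1-2g/G-2\xi g_\kappa). \tag{10}$$

If $G(s)=g^*(s)$, then for some $\kappa$ one of the first two points of the fibre has $\xi g_\kappa=1$, and hence $v_\kappa<-\tau$. This point has weight at least $G(s)^2/2$. Over the remaining $s$ we have $\sum G(s)^2\le16$. Since the total weight is $2\|G\|_2^2$, the victims have mass at least $1/4-4/\|G\|_2^2$, while $\nu(Z)\le1/\|G\|_2$. Now let $m$ be large and use (9).

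*The squared hinge loss.* By (10) we have $-3\tau/2\le v_\kappa<3\tau$. For $\tau\le1/3$ the values of $v_\kappa$ thus lie in $(-1,1)$, where the two quadratic losses agree. So $v_\kappa$ is a strict local minimizer for the squared hinge loss, and by convexity it is the unique global one. ∎

### 3.5 Refining a Discrete Distribution

A *model* is a distribution $Q$ whose marginal consists of finitely many atoms $a\in(0,1)$, each carrying a sign $y^*(a)$ with $Q(y^*(a)|a)=p$.

**Proposition 15** *Assume the hypotheses of Theorem 3 or of Theorem 4 ii). Let $Q$ be a model, let $\rho>0$ be sufficiently small, and let $n_0\in\mathbb N$. Then the mass of each atom $a$ can be distributed over finitely many children in $(a-\rho,a+\rho)$ so that the resulting model $Q'$ has the following properties.*

*i) No child receives more than half of its parent's mass. The children whose sign differs from their parent's together receive at most the fraction $\rho$.*

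*ii) Some children are marked, and they receive at least the fraction $c_0/2$ of each parent's mass. Each marked child $b$ is assigned an integer $n(b)\ge n_0$. With probability at least $1-\rho$, a training sequence drawn from $Q'$ satisfies*

$$y^*(b)f_{n(b)}(b)<-\tau/2\qquad\text{for all marked }b. \tag{11}$$

**Proof** Fix a pattern from Proposition 14 with $\nu(Z)\le\rho$, and put $J:=|U|$. Move the atoms by less than $\rho/2$ to rational positions as in Lemma 9. Let $I$ be the union of the closed intervals of length $\rho$ centred at the moved atoms. Implied constants may depend on all of these data.

For small $\delta>0$, the *main children* of $a$ are the points $a+\delta z(u)$, $u\in U$. They receive the fractions $\nu(u)$ of its mass, and their sign is reversed exactly for $u\in Z$. We mark those corresponding to victims. Under the hypotheses of Theorem 4 we shall also add *auxiliary children* in $I$. They have the sign of their parent and total mass $o(1)$, which is taken proportionally from the main children of the same parent.

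We let $\delta\to0$ along a suitable sequence. For each $1\le j\le J$ we shall find sample sizes $n_j\to\infty$ such that, with $\lambda:=\lambda_{n_j}$, the following three statements hold.

**(A)** On an event of probability $1-o(1)$, the frequency of every pair (child, label) among the first $n_j$ samples is $1+o(1)$ times its probability, uniformly over the pairs.

**(B)** For any fixed $q_a\in\Pi_j$ there are $g\in H$ with $g(a+\delta z(u))\to q_a(z(u))$ for all $a,u$, such that $\lambda\|g\|^2$ and the contribution of the auxiliary children to $\mathcal R_{L,Q'}(g)$ tend to zero.

**(C)** Uniformly over all $f$ with $\mathcal R^{reg}_{L,Q',\lambda}(f)\le2$, we have $\delta^{j+1}\sup_I|f^{(j+1)}|\to0$.

We first show that these statements imply the assertion. Let $\Psi_j\le1$ be the minimum of $\Psi$ over $\Pi_j\circ z$. Since $L\ge0$, on the event in (A) the empirical risk is $(1+o(1))\mathcal R_{L,Q'}(f)$ uniformly in $f$. Apply (B) with $q_a$ equal to $y^*(a)$ times a minimizing polynomial. Comparing $f_{n_j}$ with the resulting $g$ gives

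$$\mathcal R^{reg}_{L,Q',\lambda}(f_{n_j})\le\Psi_j+o(1).$$

Hence the vectors $v_a(u):=y^*(a)f_{n_j}(a+\delta z(u))$ satisfy

$$\sum_aQ_X(\{a\})\Psi(v_a)\le\Psi_j+o(1).$$

In particular they are bounded. By (C) and Taylor's formula, their accumulation points lie in $\Pi_j\circ z$, and the last inequality shows that these are minimizers. This holds along any choice of training sets from the events in (A). So for small $\delta$, on that event, $v_a(u)<-\tau/2$ for every $a$ and every victim $u$ at degree $j$. Assigning $n_j$ to the corresponding children, and intersecting the $J$ events, proves the proposition.

*Verification under the hypotheses of Theorem 3.* No auxiliary children are used. Let $n_j$ be the first $n$ with $\lambda_n\le\delta^{2j+1}$. The assumption on $(\lambda_n)$ gives $\lambda=\delta^{2j+1+o(1)}$. Statement (A) is the law of large numbers.

For (B), Lemma 9 provides $g$ with $\|g\|=O(\delta^{-j})$ and

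$$g^{(l)}(a)=\delta^{-l}q_a^{(l)}(0)\qquad\text{for all }a\text{ and }0\le l\le j. \tag{12}$$

The Taylor remainder at the main children is $O(\delta)$, and $\lambda\|g\|^2\le\delta^{1+o(1)}$.

For (C), note that $\delta^{j+1}\|f\|\le\delta^{j+1}(2/\lambda)^{1/2}=\delta^{1/2+o(1)}$.

*Verification under the hypotheses of Theorem 4 ii).* There are arbitrarily large $t$ for which $[t,e^t]$ contains any prescribed number of separated levels. Thinning them out, we find $n_1,\dots,n_J$ such that the numbers $\ell_j:=\log(1/\lambda_{n_j})$ satisfy

$$(\log t)^2\le\ell_1,\qquad\ell_j^{6\beta^2}\le\ell_{j+1},\qquad\ell_J\le t. \tag{13}$$

Put $\delta:=\exp(-(\log t)^{3/2})$ and let $t\to\infty$. Then $1/\delta$ outgrows every power of $t$, and $e^{\ell_1}$ outgrows every power of $1/\delta$.

Let $d_0$ be a common denominator of the atoms, put $m_j:=\lceil\ell_j^{5\beta}\rceil$, and define the grids

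$$D_j:=\{x\in I:\cos(2\pi d_0m_jx)=0\}.$$

Their points are the auxiliary children. Each point of $D_j$ receives the mass $\delta^{r(j+1/2)}$, and masses are added where grids meet. There are $t^{O(1)}$ such points, so their total mass is $o(1)$. Their distance from the atoms is at least $t^{-O(1)}$, so they differ from the main children.

For (A), there are $t^{O(1)}$ pairs, each of probability at least $\delta^{O(1)}$. By (3) we eventually have $n_j\ge1/\lambda\ge e^{\ell_1}$. Chebyshev's inequality and a union bound give (A).

For (B), put

$$\psi(x):=\prod_{1\le i<j}\cos(2\pi d_0m_ix).$$

This function equals one at the atoms and vanishes on $D_1,\dots,D_{j-1}$. Its derivatives of order at most $J+1$ are bounded by $t^{O(1)}$. By Leibniz' rule and Hermite interpolation at the fixed atoms, there is a polynomial $q$ of bounded degree, with coefficients at most $t^{O(1)}\delta^{-j}$, such that $g:=\gamma q\psi$ satisfies (12).

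Both $g$ and $g^{(j+1)}$ are bounded by $t^{O(1)}\delta^{-j}$ on $[0,1]$. The Taylor remainder at the main children is therefore at most $t^{O(1)}\delta\to0$. The grids $D_i$ with $i<j$ contribute only their mass to the risk. By (6), those with $i\ge j$ contribute at most

$$t^{O(1)}\delta^{r(j+1/2)}\delta^{-rj}\to0.$$

The segment parameter extends to an affine function on $\mathbb R^d$, so Lemma 10 *i)* applies to $g$. With $m_0:=1$, it follows from (13) that $m_{j-1}^\beta=O(\ell_j^{5/6})$ and $\log(1/\delta)\le\ell_j^{3/4}$. Hence

$$\|g\|\le t^{O(1)}\delta^{-j}\exp\big(O(m_{j-1}^\beta)\big)=e^{o(\ell_j)},$$

and $\lambda\|g\|^2\to0$.

For (C), the bound on the regularized risk and (6) give

$$\|f\|\le2e^{\ell_j/2},\qquad\max_{D_j}|f|=O(\delta^{-j-1/2}).$$

Let $q$ now be the polynomial of Lemma 10 *iii)*. Markov's inequality for polynomials gives $\sup|q'|\le2\rho^{-1}\ell_j^{4\beta}\sup|q|$ on each component of $I$. Every point of a component is within $\ell_j^{-5\beta}$ of a point of $D_j$ in that component. For large $t$ it follows that

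$$\sup_I|q|\le2\max_{D_j}|q|=O(\delta^{-j-1/2}).$$

Applying Markov's inequality $j+1$ times and using $\ell_j\le t$, we obtain

$$\delta^{j+1}\sup_I|f^{(j+1)}|\le t^{O(1)}\delta^{1/2}\to0.\qquad∎$$

### 3.6 Proofs of the Main Theorems

**Proof of Theorem 3 and Theorem 4 ii)** For fixed $n$ and fixed labels, the solution of (1) depends continuously on the inputs. Indeed, by strong convexity the solutions for two training sets $T,T'$ satisfy

$$\lambda\|f_{T,\lambda}-f_{T',\lambda}\|^2\le\sup_{\|f\|\le\lambda^{-1/2}}|\mathcal R_{L,T}(f)-\mathcal R_{L,T'}(f)|,$$

and balls of $H$ are bounded and equicontinuous.

Let $Q_0$ have a single atom. Obtain $Q_i$ from $Q_{i-1}$ by Proposition 15, with a parameter $\rho_i\le2^{-i}$ and with $n_0$ larger than all sample sizes used before. Let $M_i$ be the largest sample size assigned in step $i$. Once $Q_i$ is constructed, choose $\rho_{i+1}\le\rho_i/2$ so small that:

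- $5\rho_{i+1}$ is less than the distances of the atoms of $Q_i$ from each other and from $\{0,1\}$;
- $M_i\rho_{i+1}\le2^{-i}$;
- whenever (11) holds for a training sequence in the support of $Q_i$, it continues to hold after the training inputs and the evaluation points are moved by at most $2\rho_{i+1}$.

The last requirement can be met because it concerns finitely many strict inequalities.

Choose a random line of descent $a_0,a_1,\dots$, selecting each child with probability proportional to its mass. It converges to a point $x$ with $|x-a_i|\le2\rho_{i+1}$. Thus $a_i$ is the atom of $Q_i$ nearest to $x$, and in particular a function of $x$. The law of $x$ is atomless, since every atom of $Q_i$ has mass at most $2^{-i}$.

The sign changes after step $i$ with probability at most $2\rho_{i+1}$. Hence $y^*(x):=\lim y^*(a_i)$ exists almost surely. Let $\zeta$ be an independent sign with $\Pr(\zeta=1)=p$, and let $P$ be the law of $(x,\zeta y^*(x))$.

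Replacing each training pair $(x,\zeta y^*(x))$ by $(a_i,\zeta y^*(a_i))$ turns a training sequence from $P$ into one from $Q_i$. With probability at least

$$1-\rho_i-2M_i\rho_{i+1}\ge1-3\cdot2^{-i},$$

the first $M_i$ labels of the two sequences agree and the second sequence satisfies (11). By the Borel–Cantelli lemma this happens almost surely for all large $i$. By the choice of $\rho_{i+1}$, the SVM trained on $P$ then satisfies

$$y^*(a_i)f_{n(a_i)}(x)<-\tau/2$$

at every test point $x$ whose ancestor $a_i$ is marked.

Given $a_0,\dots,a_{i-1}$, the point $a_i$ is marked with probability at least $c_0/2$. Almost every $x$ therefore has infinitely many marked ancestors, and all but finitely many of them have the sign $y^*(x)$. Their sample sizes $n(a_i)$ form the sequence required in Definition 1. ∎

**Proof of Theorem 4 i)** Let $N(t)\le m$ for all $t$. Then $t_{j+m}>e^{t_j}$ for large $j$. Hence $\sum1/t_j<\infty$ and $t_{j+2m}>\exp(e^{t_j})$ for large $j$. Put

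$$h_j:=f_{P,1/t_j},\qquad\Delta_j:=\mathcal R_{L,P}(h_j)-\mathcal R_{L,P}.$$

By (2), $0\le\Delta_j\to0$.

Since $\|h_j\|\le t_j^{1/2}$, the supremum and Lipschitz constant of $h_j$ are $O(t_j^{1/2})$. For large $j$ the functions $h_1,\dots,h_j$ therefore lie in $\mathcal K_{t_j}$, which is closed under $\vee$ and $\wedge$.

Given $h\in\mathcal K_{t_j}$, take $g$ from Lemma 10 *ii)* as a competitor at level $t_{j+2m}$. The loss is $O(t_j)$-Lipschitz on the relevant range, so for large $j$

$$\mathcal R_{L,P}(h_{j+2m})\le\frac{\|g\|^2}{t_{j+2m}}+\mathcal R_{L,P}(g)\le\mathcal R_{L,P}(h)+\frac1{t_j}. \tag{14}$$

Fix a large $i$ and put $g_j:=h_i\vee\dots\vee h_j$. For $j>i$, apply (5), and then (14) with $h=g_{j-1}\wedge h_j$. This gives

$$\mathcal R_{L,P}(g_j)-\mathcal R_{L,P}(g_{j-1})=\mathcal R_{L,P}(h_j)-\mathcal R_{L,P}(g_{j-1}\wedge h_j)\le\Delta_j-\Delta_{j+2m}+\frac1{t_j}.$$

Summing over $j$ yields

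$$\sup_{j\ge i}\mathcal R_{L,P}(g_j)-\mathcal R_{L,P}\le\sum_{l=i}^{i+2m}\Delta_l+\sum_{l>i}\frac1{t_l},$$

which tends to zero as $i\to\infty$. The same argument works with $\vee$ and $\wedge$ interchanged. Lemma 11 gives the assertion for $(f_{P,\lambda_n})$, and (3) transfers it to $(f_n)$. ∎

**Proof of Corollary 5** Suppose that *ii)* holds. Choose a large $t_1$, put $t_{j+1}:=F(t_j)$, and stay at each level long enough for (3) to hold. Then $N(t)\le m+1$, and Theorem 4 *i)* applies.

Suppose that *ii)* fails, and let $(\lambda_n)$ satisfy (3) and the bound on the jumps. For every $m$ there are arbitrarily large $t$ with $F^{\circ2m}(t)<e^t$. Put $u_i:=F^{\circ i}(t)$. The first level exceeding $u_i$ is at most $u_{i+1}$. Since $\log u_{i+2}\ge(\log u_{i+1})^2$, the levels obtained in this way for $i=0,2,\dots,2m-2$ are separated. Thus $N_{\rm sep}(t)\ge m$, and Theorem 4 *ii)* applies. ∎

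**Proof of Proposition 6** Here $H$ is the first order Sobolev space with

$$\|f\|^2=\frac1{2\sigma}\int_0^1\big(f'^2+\sigma^2f^2\big)\,dx+\frac{f(0)^2+f(1)^2}2.$$

It is a lattice, and $\|f\vee g\|^2+\|f\wedge g\|^2=\|f\|^2+\|g\|^2$. Hence (5) also holds for $J_n:=\mathcal R^{reg}_{L,P,\lambda_n}$.

Put $h_n:=f_{P,\lambda_n}$ and $g_n:=h_i\vee\dots\vee h_n$. Since $h_n$ minimizes $J_n$,

$$J_n(g_n)=J_n(g_{n-1})+J_n(h_n)-J_n(g_{n-1}\wedge h_n)\le J_n(g_{n-1})\le J_{n-1}(g_{n-1}).$$

Thus $\mathcal R_{L,P}(g_n)\le J_i(h_i)$, which tends to $\mathcal R_{L,P}$ by (2). The same holds for minima, and we conclude by Lemma 11 and (3). ∎

**Proof of Example 3** In the proof of Proposition 15 use no auxiliary children, and let $n_j$ be the first $n$ with $\lambda_n\le(\sigma_n\delta)^{2j+1}$. Then $n_j\to\infty$ and, with $\delta':=\sigma_{n_j}\delta$, we have $\lambda_{n_j}\asymp(\delta')^{2j+1}$. In particular $\delta'\to0$.

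Dilate the line by $\sigma_{n_j}$. The kernel becomes a fixed Gaussian, the clusters have scale $\delta'$, and their centres move apart. The Gram matrix of the vectors $\Phi^{(l)}$, $l\le J$, at the centres therefore tends to an invertible block diagonal matrix. Hence the constant in Lemma 9 stays bounded. The bounds $|f^{(l)}|=O(\|f\|)$ hold on the whole line by translation invariance.

The first verification of (A), (B) and (C) now applies with $\delta'$ in place of $\delta$. The construction of $P$ is unchanged, since it uses continuity only for finitely many $n$ at a time. ∎

## References

T. Andô and I. Amemiya. Almost everywhere convergence of prediction sequence in $L_p$ $(1<p<\infty)$. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 4:113–120, 1965.

S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *Ann. Statist.*, 51, 2023.

H.D. Brunk. Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.*, 36:1339–1350, 1965.

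L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, 9:1310–1319, 1981.

T.A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43:413–422, 2002.

W. Greblicki, A. Krzyżak, and M. Pawlak. Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.*, 12:1570–1575, 1984.

B.S. Kashin and A.A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

H. Köhler. On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210, 2023.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

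I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51:128–142, 2005.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
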